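\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\Large}
\subsectionfont{\large}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{des}{Desideratum}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\lead}[1]{\par\smallskip\noindent--- \textit{#1}:}

\title{\large\bfseries AGGREGATION OF PREFERENCES BY PROJECTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main possibility theorem of
\citet{M}. Suppose individuals have c-diverse tastes and their sets of beliefs are
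convex balls for a common Bregman divergence. Then a planner who respects unanimous
unambiguous rankings is utilitarian, her beliefs lie in the ball of everyone with
positive weight, and those balls contain a common average of their centers. The proof
consists of linear algebra and two uses of one classical projection inequality, which
is proved in a few lines. It invokes no aggregation theorem and drops the original
assumption of a positive definite Hessian. Two further results on a finite state space
also have short proofs. Under minimal agreement on tastes, a welfare-dominant set of
models exists only if everyone holds the same single belief, which implies the main
impossibility result of that paper. For entropy balls whose centers have full support,
every policy has a worst-case common belief that combines the centers with weights
depending on the policy and its outcome.

\smallskip\noindent
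\textit{Keywords}: utilitarianism, belief aggregation, Bregman projection,
misspecification

\noindent\textit{JEL codes}: D71, D81
\end{abstract}

\section{Introduction}

A planner who consults several advisors needs a probability that she can defend to each
of them. Suppose an agency must choose the height of a sea wall, and every advisor
submits a flood forecast with a margin of error. Why should the agency stay within these
margins? If it must, can it do so by averaging the forecasts?

Theorem 1 of \citet{M}, the main possibility result of that paper, answers both
questions when tastes are diverse and the margins are convex balls for a common Bregman
divergence. A Pareto principle makes the planner utilitarian and confines her beliefs to
the balls of the individuals who receive positive weight. Some average of the forecasts
then lies in all of these balls.

The original proof imports the aggregation theorem of \citet{DGHT}. It then finds the
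average by minimizing the largest violation of the ball constraints. Because that
objective is nonsmooth and varies the \textit{second} argument of the divergence, the
argument needs the subdifferential of a maximum, a normal cone, and an inverse Hessian.
We vary the \textit{first} argument instead. The whole theorem, aggregation included,
then takes three short steps.
\begin{itemize}
\item \textit{Step 1: Tastes.} Diversity provides, for each individual, a direction in
the outcome space that matters to her alone. Her utility weight is the social value of
that direction.
\item \textit{Step 2: Beliefs.} Project a social belief onto the ball of an individual
with positive weight. The Pareto principle says that the belief does not move.
\item \textit{Step 3: Averaging.} Project the same belief onto the convex hull of these
individuals' forecasts. Its divergence from each forecast weakly falls, so it stays in
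every ball.
\end{itemize}
This proves Theorem \ref{thm:pos} below, which contains the original theorem and assumes
nothing about second derivatives.

We also revisit two other results of \citet{M}. His main impossibility result
(Proposition 1 there) follows, in a stronger form, from a single small bet. His Theorem 2
represents worst-case beliefs over entropy balls. Under a support condition, the
representation follows by applying Step 3 conditionally on each outcome. That theorem is
not correct exactly as printed, so we prove a corrected version and give counterexamples
to the remaining claims.

\lead{Related Work} The simplest earlier proof of the aggregation part known to us is
due to \citet[Corollary 2 and Remark 3]{N}. He obtains the utility weights from the
version of Harsanyi's theorem \citep{H} in \citet{DM}, and then turns a separating
hyperplane into an act that concerns only one individual. Step 2 uses the same kind of
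act. Step 1 is the familiar dual-basis argument of linear algebra, and it makes the
appeal to Harsanyi's theorem unnecessary. For the geometry of balls with equal radii,
see \citet{EVW}.

The projection inequality is not ours. It is a weak form of the Pythagorean inequality
of \citet{B} and, for relative entropy, of \citet{C}. Our proof of it is the standard
one, as in \citet[Proposition 3]{P}. Improving a forecast by projecting it onto a convex
hull goes back to \citet{dF}. \citet{P} extend the idea to proper scoring rules, and
\citet{Pe} uses it to defend linear opinion pooling. Our contribution is to show that
this inequality is the only analytic fact that the possibility theorem needs, and that
it also yields the policy-contingent representation.

\lead{Organization} Section \ref{sec:model} fixes notation. Sections
\ref{sec:one}--\ref{sec:three} state the three results, with the main theorem in Section
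\ref{sec:two}. Section \ref{sec:conc} compares the proofs. Appendix A treats infinite
state spaces, and Appendix B contains the proofs.

\section{Framework}\label{sec:model}

\subsection{Preliminaries}

The setting is that of \citet{M}. Individuals are indexed by $i=1,\dots,n$ and the
planner by $i=0$. The state space $S$ is finite, and $\Delta\subseteq\R^S$ is its
probability simplex. Outcomes form a convex subset $X$ of a Euclidean space. The set of
acts $f:S\to X$ is $F$, and outcomes are identified with constant acts. We write $\co$
for the convex hull. All sets of beliefs are nonempty.

\subsection{Preferences}

A Monotonic Bernoullian Archimedean (MBA) preference \citep{CGMMS} is described by a
triple $(u_i,P_i,\alpha_i)$. Here $u_i:X\to\R$ is affine and nonconstant,
$P_i\subseteq\Delta$ is closed and convex, and $\alpha_i:F\to[0,1]$. The value of $f$ is
\[
\alpha_i(f)\min_{p\in P_i}\E_p[u_i(f)]+(1-\alpha_i(f))\max_{p\in P_i}\E_p[u_i(f)].
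\]
The axioms below involve only the \textit{revealed unambiguous preference}
\[
f\succsim_i^* g\iff \E_p[u_i(f)]\ge \E_p[u_i(g)]\quad\text{for all }p\in P_i,
\]
so the functions $\alpha_i$ are arbitrary throughout.

\subsubsection{Individuals}

Let $G$ be convex and differentiable on a convex set $\Omega$ that is open in $\R^S$ or
in the affine hull of $\Delta$. Its \textit{Bregman divergence} is
\[
D_G(p\|q)=G(p)-G(q)-\langle\nabla G(q),p-q\rangle\ \ge 0\qquad(p,q\in\Omega).
\]
Adding an affine function to $G$ leaves $D_G$ unchanged. The \textit{Bregman ball} with
reference model $p_i\in\Delta\cap\Omega$ and radius $\eta_i\in[0,\infty)$ is
\[
B^G_{\eta_i}(p_i)=\{q\in\Delta\cap\Omega: D_G(p_i\|q)\le\eta_i\}.
\]
The choice $G(z)=|z|^2$ gives $D_G(p\|q)=|p-q|^2$. The choice
$G(z)=\sum_s(z_s\log z_s-z_s)$ gives the relative entropy
$R(p\|q)=\sum_s p(s)\log\frac{p(s)}{q(s)}$. We extend $R$ to $\Delta\times\Delta$ as
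usual: a term is $0$ if $p(s)=0$, and $+\infty$ if $p(s)>0=q(s)$. The \textit{entropy
ball} $\Gamma_{\eta_i}(p_i)=\{q\in\Delta:R(p_i\|q)\le\eta_i\}$ is then defined for every
$p_i\in\Delta$.

\subsubsection{Social Planner}

In Section \ref{sec:two} the planner has any MBA preference. In Sections \ref{sec:one}
and \ref{sec:three} she fears misspecification in the sense of \citet{CHMM}. Given a set
of models $Q\subseteq\Delta$, she evaluates acts by
\[
V_0^c(f|Q)=\inf_{q\in Q}\ \min_{p\in\Delta}\big\{\E_p[u_0(f)]+c(p,q)\big\}.
\]
The utility $u_0$ is affine and nonconstant. The penalty
$c:\Delta\times\Delta\to[0,\infty]$ is lower semicontinuous in $p$ and vanishes exactly
when $p=q$. The \textit{entropic} criterion has $c=\lambda R$ with
$\lambda\in(0,\infty]$, where $\infty\cdot0=0$.

\section{Part I: Welfare Dominance and Impossibility}\label{sec:one}

\subsection{Welfare Dominance}

\begin{definition}
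The individuals satisfy \textit{c-minimal agreement} if there are $x,y\in X$ with
$u_i(x)>u_i(y)$ for every $i\ge1$.
\end{definition}

Acts $f$ and $g$ are \textit{common-taste} if all individuals rank the outcomes in
$\co(f(S)\cup g(S))$ in the same way. Let $F_\star$ be the set of acts that belong to
such a pair, and let $C=\co(\bigcup_{i=1}^nP_i)$.

\begin{des}[Welfare Dominance]\label{des}
The set $Q$ is contained in $C$, and $V_0^c(f|Q)\ge V_0^c(f|Q')$ for all $Q'\subseteq C$
and all $f\in F_\star$.
\end{des}

\subsection{Impossibility Result}

\begin{proposition}\label{prop:imp}
Under c-minimal agreement, $Q$ satisfies Desideratum \ref{des} if and only if
$Q=P_1=\dots=P_n=\{q\}$ for some $q\in\Delta$.
\end{proposition}

Proposition 1 of \citet{M} concludes that $Q$ consists of a uniquely determined belief
of some individual. It assumes in addition that $c$ is convex in $q$ and that a
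common-taste Pareto principle holds. Proposition \ref{prop:imp} gives that conclusion
without either assumption.

\lead{Interpretation} If two models differ, each assigns more probability than the other
to some state, and so values a small bet on that state more highly. Welfare dominance is
therefore attainable only when nobody disagrees with the ``dictator.''

\begin{remark}
Online Appendix E of \citet{M} exhibits a dominant belief under disagreement, assuming
that every act in $F_\star$ has social utility nondecreasing in a fixed order on $S$.
There is no conflict. When $|S|\ge2$, c-minimal agreement rules out that assumption,
because it puts a bet on the lowest state in $F_\star$.
\end{remark}

\section{Part II: Aggregation and Possibility}\label{sec:two}

\subsection{Pareto Principle}

\begin{definition}
The individuals satisfy \textit{c-diversity} if, for each $i\ge1$, there are
$x_i,y_i\in X$ with $u_i(x_i)>u_i(y_i)$ and $u_j(x_i)=u_j(y_i)$ for every other
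individual $j$.
\end{definition}

\begin{definition}\label{def:par}
The planner satisfies \textit{revealed unambiguous Pareto dominance} if, for all
$f,g\in F$, we have $f\succsim_0^*g$ whenever $f\succsim_i^*g$ for every $i\ge1$.
\end{definition}

\subsection{Possibility Result}

\begin{theorem}\label{thm:pos}
Let the individuals and the planner have MBA preferences $(u_i,P_i,\alpha_i)$,
$i=0,\dots,n$. Assume c-diversity and revealed unambiguous Pareto dominance. Then there
are a nonzero $\beta\in\R^n_+$ and $\gamma\in\R$ such that, with $I=\{i:\beta_i>0\}$,
\begin{equation}\label{eq:agg}
u_0=\sum_{i=1}^n\beta_iu_i+\gamma
\qquad\text{and}\qquad
P_0\subseteq\bigcap_{i\in I}P_i .
\end{equation}
If moreover $P_i=B^G_{\eta_i}(p_i)$ for all $i\in I$, or $P_i=\Gamma_{\eta_i}(p_i)$ for
all $i\in I$, then
\begin{equation}\label{eq:meet}
\Big(\bigcap_{i\in I}P_i\Big)\cap\co\{p_i:i\in I\}\ne\varnothing .
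\end{equation}
\end{theorem}

This contains Theorem 1 of \citet{M}, where $G$ is also required to be of Legendre type
with a positive definite Hessian, and the convex hull is taken over all $n$ reference
models.

\lead{Interpretation} Any belief of the sea-wall agency can be replaced by an average of
forecasts that is at least as close to the forecast of every advisor who counts. If
these advisors' balls meet in one point only, then \eqref{eq:agg} and \eqref{eq:meet}
make the agency an expected utility maximizer whose belief is such an average.

\section{Part III: Policy-Contingent Beliefs}\label{sec:three}

\subsection{Aggregation and Worst-Case Beliefs}

An entropic planner with a closed convex set of models $Q$ satisfies \textit{neutral
unambiguous Pareto dominance} if Definition \ref{def:par} holds with $Q$ in place of
$P_0$. Under c-diversity, Theorem \ref{thm:pos} then gives weights $\beta$ with
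$u_0=\sum_i\beta_iu_i+\gamma$ and $Q\subseteq\mathcal Q:=\bigcap_{i\in I}P_i$. Put
$\phi_\lambda(t)=-e^{-t/\lambda}$ for $\lambda<\infty$ and $\phi_\infty(t)=t$.

\begin{theorem}\label{thm:rep}
Assume c-diversity, neutral unambiguous Pareto dominance, and
$P_i=\Gamma_{\eta_i}(p_i)$ for all $i\ge1$. Suppose that every state has positive
probability under some $p_i$ with $i\in I$. Fix $f\in F$ and $\lambda\in(0,\infty]$.
Then there are functions $\mu_i^f:X\to\R_+$, $i\in I$, such that
\begin{equation}\label{eq:mix}
q^f(s)=\sum_{i\in I}\mu^f_i(f(s))\,p_i(s)
\end{equation}
minimizes $V_0^{\lambda R}(f|\{q\})$ over $q\in\mathcal Q$, and
\begin{equation}\label{eq:val}
V_0^{\lambda R}(f|\mathcal Q)
=\phi_\lambda^{-1}\Big(\sum_{i\in I}\E_{p_i}\big[\mu_i^f(f)\,\phi_\lambda(u_0(f))\big]\Big).
\end{equation}
If every $p_i$ with $i\in I$ has full support and $u_0(f)$ is nonconstant, then $q^f$ is
the only minimizer.
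\end{theorem}

\subsection{Discussion of the Assumptions}

Theorem 2 of \citet{M} has no support condition. It also asserts that the minimizer is
unique for every act, and that one unique family of weight functions serves all acts. We
do not prove these stronger claims, since they fail.

\begin{ex}
Let $n=1$, $S=\{1,2\}$, $u_0=u_1$, $\eta_1>0$, and $Q=\Gamma_{\eta_1}(p_1)$.

If $p_1=(1,0)$ and $f$ is strictly worse in state 2, the minimizer is
$(e^{-\eta_1},1-e^{-\eta_1})$. It does not have the form \eqref{eq:mix}.

If $p_1=(\frac12,\frac12)$, every belief in the ball is a minimizer for a constant act.
Constant acts also force an act-independent weight function to equal $1$ everywhere. Yet
$p_1$ is interior to the ball, so it is not a minimizer when $u_0(f)$ is nonconstant.

Finally, if two individuals in $I$ share a reference model, \eqref{eq:mix} depends only
on the sum of their weights, so the weights are not unique.
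\end{ex}

\section{Discussion and Conclusion}\label{sec:conc}

Table \ref{tab} compares our proof of Theorem \ref{thm:pos} with the simplest earlier
proof of each part known to us.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the possibility theorem}\label{tab}
\smallskip
\begin{tabular}{l p{0.48\textwidth} p{0.26\textwidth}}
\hline\hline
Part & Earlier proof & This paper\\
\hline
Tastes & The affine aggregation theorem of \citet{DM}, cited in \citet{N}
 & Two substitutions in the Pareto condition\\[3pt]
Beliefs & The separating hyperplane theorem \citep{N}
 & Lemma \ref{lem} and one substitution\\[3pt]
Averaging & A minimax problem, the subdifferential of a maximum, a normal cone, and an
inverse Hessian \citep[Online Appendix F]{M}
 & Lemma \ref{lem} again\\
\hline\hline
\end{tabular}
\end{table}

The savings are in the first and third rows. In the second row, projection is simply the
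usual way to construct a separating hyperplane, so the lemma needed for averaging covers
that step too. The same lemma replaces the Lagrange multipliers and Euler--Lagrange
equations used to derive policy-contingent beliefs. The weights in \eqref{eq:mix} are
nonnegative by construction, and no separate argument is needed when the balls meet in a
single point.

\section*{Appendix A: Infinite State Spaces}

\citet{M} states the possibility theorem for finite $S$, but proves its geometric part
for densities in a reflexive Banach space. Our argument covers that case. The proof of
Lemma \ref{lem}(a) below works verbatim for a convex, Fr\'echet differentiable $G$ on an
open convex subset of any normed space. Step 3 applies it to the convex hull of finitely
many points, which is compact. Hence finitely many Bregman balls with a common point
always have one in the convex hull of their centers. Reflexivity is not needed, and
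neither is convexity of the balls for this part.

\section*{Appendix B: Proofs for the Main Text}

\subsection*{Proof of Proposition \ref{prop:imp}}

Small bets also appear in the original proof, which differentiates their value at stake
zero. One bet is enough.

\begin{proof}
If $Q=C$ is a singleton, Desideratum \ref{des} is trivial. Conversely, let $Q$ satisfy
it, and take $x,y$ from c-minimal agreement. We may assume $u_0(x)\ne u_0(y)$: otherwise
move $x$ slightly toward an outcome with a different social utility, which preserves the
individuals' strict inequalities. All individuals rank the segment $[x,y]$ alike, so
every act with values in it belongs to $F_\star$. After adding a constant to $u_0$, we
have $u_0([x,y])=[0,a]$ with $a>0$.

Suppose $q\in Q$ and $r\in C$ differ, and choose a state $s$ with $r(s)>q(s)$. On the
compact set $\{p\in\Delta:p(s)\le q(s)\}$, the function $c(\cdot,r)$ is positive and
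lower semicontinuous, so it exceeds some $t\in(0,a]$. Let $f\in F_\star$ have social
utility $t$ in state $s$ and $0$ elsewhere. For every $p\in\Delta$,
\[
t\,p(s)+c(p,r)>t\,q(s).
\]
Indeed, the first term suffices if $p(s)>q(s)$, and the second suffices otherwise. The
minimum over $p$ is attained, so
\[
V_0^c(f|\{r\})>t\,q(s)=\E_q[u_0(f)]+c(q,q)\ge V_0^c(f|Q).
\]
This contradicts Desideratum \ref{des}. Thus $C=\{q\}$, and its nonempty subsets
$Q,P_1,\dots,P_n$ all equal $\{q\}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:pos}}

\begin{lemma}[Projection]\label{lem}
Let $K\subseteq\Delta$ be nonempty, compact, and convex, and let $q\in\Delta$. Suppose
that either {\normalfont(a)} $D=D_G$ and $K\cup\{q\}\subseteq\Omega$, or
{\normalfont(b)} $D=R$ and $R(\cdot\|q)$ is finite on $K$. Then some $\bar q\in K$
satisfies
\[
D(p\|\bar q)\le D(p\|q)\qquad\text{for all }p\in K.
\]
\end{lemma}

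\begin{proof}
Let $\bar q$ minimize the continuous function $H=D(\cdot\|q)$ on $K$. In case (a),
$H-G$ is affine, so $H$ and $G$ have the same divergence. For $p\in K$, therefore,
\[
D(p\|\bar q)=H(p)-H(\bar q)-\langle\nabla H(\bar q),p-\bar q\rangle\le H(p).
\]
Here $H(\bar q)\ge0$ because it is a divergence. The inner product is nonnegative
because it is the slope of $H$ at its minimizer along the segment toward $p$.

In case (b), if $\bar q(s)=0<p(s)$ for some $p\in K$, that slope would be $-\infty$, as
is the slope of $t\log t$ at $0$. So all of $K$ is supported on the support of $\bar q$.
On those coordinates $H$ is differentiable at $\bar q$, and the same display applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Place the origin in the relative interior of $X$, and subtract constants so that
$u_i(0)=0$ for $i=0,\dots,n$. This affects only $\gamma$. Each $u_i$ now extends to a
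linear function on the span $L$ of $X$. For any $h:S\to L$, the function
$\varepsilon h$ is an act when $\varepsilon>0$ is small. Comparing it with the constant
act $0$, Pareto dominance gives
\begin{equation}\label{eq:P}
\E_p[u_j(h)]\ge0\ \ \text{for all }j\ge1,\ p\in P_j
\quad\Longrightarrow\quad
\E_q[u_0(h)]\ge0\ \ \text{for all }q\in P_0 .
\end{equation}
By c-diversity, the vectors $e_i=(x_i-y_i)/u_i(x_i-y_i)$ satisfy $u_i(e_i)=1$ and
$u_j(e_i)=0$ for every other individual $j$. Define $\beta_i=u_0(e_i)$.

\smallskip
\textit{Step 1: Tastes.} Taking $h=e_i$ in \eqref{eq:P} gives $\beta_i\ge0$. For
$x\in L$, every individual's utility vanishes at $z=x-\sum_{i=1}^nu_i(x)e_i$. Taking
$h=\pm z$ gives $u_0(z)=0$, that is, $u_0(x)=\sum_{i=1}^n\beta_iu_i(x)$. Since $u_0$ is
nonconstant, $\beta\ne0$.

\smallskip
\textit{Step 2: Beliefs.} Let $q\in P_0$ and $i\in I$. Lemma \ref{lem}, with $K=P_i$ and
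squared Euclidean distance, gives $r\in P_i$ such that $|p-q|^2-|p-r|^2\ge0$ for all
$p\in P_i$. This difference is affine in $p$, so on $\Delta$ it equals $\E_p[\varphi]$
for some $\varphi:S\to\R$. Then $h=\varphi e_i$ satisfies the premise of \eqref{eq:P},
and hence
\[
0\le\beta_i\E_q[\varphi]=-\beta_i|q-r|^2 .
\]
Thus $q=r\in P_i$, which proves \eqref{eq:agg}.

\smallskip
\textit{Step 3: Averaging.} Let $D$ be the divergence that defines the balls, and take
any $q\in P_0$. By Step 2, $q$ lies in the ball of every $i\in I$, so Lemma \ref{lem}
applies with $K=\co\{p_i:i\in I\}$. It gives $\bar q\in K$ with
\[
D(p_i\|\bar q)\le D(p_i\|q)\le\eta_i\qquad\text{for all }i\in I,
\]
which proves \eqref{eq:meet}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rep}}

\begin{proof}
Write $w=\phi_\lambda(u_0(f))$. We first recall the standard formula
\citep[Proposition 1.4.2]{DE}
\begin{equation}\label{eq:gibbs}
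V_0^{\lambda R}(f|\{q\})=\phi_\lambda^{-1}(\E_q[w]).
\end{equation}
It is immediate for $\lambda=\infty$. For $\lambda<\infty$, put
$\tilde q=wq/\E_q[w]\in\Delta$. Then
$\E_p[u_0(f)]+\lambda R(p\|q)=\lambda R(p\|\tilde q)+\phi_\lambda^{-1}(\E_q[w])$, which
is smallest at $p=\tilde q$.

Since $\phi_\lambda^{-1}$ is strictly increasing, the problem is to minimize $\E_q[w]$
on the nonempty compact set $\mathcal Q$. Let $q$ be a minimizer. It has full support,
because $R(p_i\|q)<\infty$ for all $i\in I$ and the supports of these $p_i$ cover $S$.

\smallskip
\textit{Step 1: Representation.} Partition $S$ into the cells $A=f^{-1}(x)$,
$x\in f(S)$. For each cell, the set $I_A=\{i\in I:p_i(A)>0\}$ is nonempty. Apply Lemma
\ref{lem}(b) to $q(\cdot|A)$ and $K=\co\{p_i(\cdot|A):i\in I_A\}$. This yields a convex
combination $\bar q_A=\sum_{i\in I_A}\zeta_{iA}\,p_i(\cdot|A)$. Define
$q^f=\sum_Aq(A)\bar q_A$. For $i\in I$, splitting the logarithm gives the chain rule
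\[
R(p_i\|q)=\sum_{A:\,p_i(A)>0}p_i(A)
\Big[\log\frac{p_i(A)}{q(A)}+R\big(p_i(\cdot|A)\,\big\|\,q(\cdot|A)\big)\Big].
\]
Replacing $q$ by $q^f$ leaves the first term in each bracket unchanged and does not
increase the second. Hence $q^f\in\mathcal Q$. Also $\E_{q^f}[w]=\E_q[w]$, because $w$
is constant on cells, so $q^f$ is a minimizer. It has the form \eqref{eq:mix} with
$\mu_i^f(x)=\zeta_{iA}\,q(A)/p_i(A)$ for $A=f^{-1}(x)$ and $i\in I_A$, and
$\mu_i^f(x)=0$ in all other cases. Substituting it in \eqref{eq:gibbs} gives
\eqref{eq:val}.

\smallskip
\textit{Step 2: Uniqueness.} If every $p_i$ with $i\in I$ has full support, each
$R(p_i\|\cdot)$ is strictly convex where it is finite. The midpoint of two distinct
minimizers would then be a minimizer with full support that satisfies every ball
constraint strictly. If $w$ is nonconstant, moving a little mass from a state with
higher $w$ to one with lower $w$ keeps this belief in $\mathcal Q$ and lowers the
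objective, a contradiction.
\end{proof}

\end{document}
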